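# A sharp threshold for relaxation in multi-step parameterized iteration methods for complex symmetric linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two-step parameterized (TSP) iteration method for $(W+iT)x=b$ alternates between two real combinations of $W$ and $T$ and relaxes each correction by a real factor. We study how far it can be improved with any number of exactly solved steps, each having its own combination and its own real relaxation parameter. Let $W$ be symmetric positive definite and $T$ symmetric, and put $H=\arctan\mu_{\max}-\arctan\mu_{\min}$, where $\mu_{\min},\mu_{\max}$ are the extreme eigenvalues of $W^{-1}T$. In the worst case over spectra with these endpoints, alternation and relaxation together give a better asymptotic rate than either alone if and only if $H_*<H<90^\circ$. Here $H_*\approx80.34^\circ$ solves $\sin H\,K(\sin H)=\pi$, with $K$ the complete elliptic integral of the first kind. For $H\le H_*$, the optimal error factor of $n$ steps lies between $q^{n/2}$ and $2q^{n/2}$, where $q$ is the nome of the modulus $\sin H$. For $H<H_*$ we also find the exact asymptotic constant. For positive semi-definite $T$, the uniform factor $1/2$ per two solves known for TSP cannot be lowered by any method of this class.

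*MSC:* 65F10, 41A20, 30E10

*Keywords:* Complex symmetric linear systems; Two-step parameterized iteration method; Relaxation; Lower bounds; Zolotarev problem

## 1. Introduction

This paper concerns the linear system
$$Ax\equiv(W+iT)x=b,\tag{1}$$
where $W$ and $T$ are real symmetric matrices and $W$ is positive definite. In applications such as damped vibrations, $T$ is often positive semi-definite.

Bai et al. [2,3] introduced the MHSS and PMHSS iteration methods, which solve (1) through real positive definite subsystems. Hezari et al. [4] multiplied (1) by a complex number and obtained the scale-splitting (SCSP) method. Alternating between two such scalings gives the TSCSP method of Salkuyeh [5], the DSS method of Zheng et al. [6] and the TTSCSP method of Salkuyeh and Siahkolaei [7]. In another direction, Xiao and Wang [8] kept one scaling and added a real relaxation parameter, which gives the PFPAE method. Huang et al. [1] combined the two devices.

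**The TSP iteration method [1]:** For positive $\alpha,\omega,\delta$ and a starting vector $x^{(0)}$, repeat
$$\begin{cases}x^{(j+\frac12)}=x^{(j)}+\alpha(\omega-i)(\omega W+T)^{-1}(b-Ax^{(j)}),\\ x^{(j+1)}=x^{(j+\frac12)}+\alpha(1-\delta i)(\delta T+W)^{-1}(b-Ax^{(j+\frac12)}).\end{cases}\tag{2}$$

For positive semi-definite $T$, they minimized an upper bound for the spectral radius of (2) and showed that the minimum is below $1/2$. Later two-step variants [9,10] are also tuned through upper bounds. Such bounds do not tell us how much more could be gained from further steps and parameters.

We allow $n$ steps, each with its own scaling and its own real relaxation parameter. Let $\mu_{\min}<\mu_{\max}$ be the extreme eigenvalues of $W^{-1}T$, and put
$$H=\arctan\mu_{\max}-\arctan\mu_{\min},\qquad \theta_0=\tfrac12(\arctan\mu_{\max}+\arctan\mu_{\min}).\tag{3}$$
Then $0<H<\pi$, and $H<\pi/2$ if $T$ is positive semi-definite. For $H<\pi/2$ put
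$$k=\sin H,\qquad K=K(k),\qquad L=\frac{\pi K(\cos H)}{K},\qquad q=e^{-L},\qquad \nu=\frac{kK}{\pi},\tag{4}$$
where $K(k)=\int_0^{\pi/2}(1-k^2\sin^2t)^{-1/2}dt$. As $H$ runs through $(0,\pi/2)$, $\nu$ increases from $0$ to $\infty$. We define $H_*\approx80.34^\circ$ by $\nu=1$.

Let $\rho_n(H)$ be the smallest error factor that $n$ steps can guarantee from $\mu_{\min}$ and $\mu_{\max}$, and let $R(H)=\lim_n\rho_n(H)^{2/n}$ be the optimal factor per two solves. Relaxation alone gives the factor $\sin^2(H/2)$. For $H<\pi/2$, alternation alone gives $q$. We prove the following.

- If $H\le H_*$, then $q^{n/2}\le\rho_n(H)<2q^{n/2}$ for every $n$, so $R(H)=q$ (Theorem 3.2). For $H<H_*$, the ratio $\rho_n(H)/q^{n/2}$ tends to an explicit constant (Theorem 4.3).
- If $H_*<H<\pi/2$, then $q/(1+q)\le R(H)<\min\{q,\sin^2(H/2)\}$ (Theorem 4.2).
- If $H\ge\pi/2$, then $\rho_n(H)=\sin^n(H/2)$ for every $n$ (Theorem 2.1).

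Without relaxation, the choice of parameters is Zolotarev's third problem, whose solution is classical [11,12]. Bounding that problem below with a condenser measure is due to Gonchar [13]. Relaxation adds a constraint of a different kind: each zero of the error function may leave the spectral arc, but must stay collinear with the origin and its own pole. To our knowledge, this constrained problem and its threshold are new. Our asymptotic constant is an analogue of the one for Chebyshev polynomials on a Jordan arc, studied by Alpan [14] and Buchecker et al. [15], and we borrow from that theory the idea of weighing the two sides of the arc against each other.

Section 2 defines the class of methods. Section 3 proves the lower bounds. Section 4 constructs relaxed iterations and derives the threshold and the constant. Section 5 compares the results with known methods, and Section 6 concludes. Throughout, $\mathbb D$ is the open unit disc, and sn, cn, dn are the Jacobi functions of modulus $k$.

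## 2. The multi-step parameterized (MSP) iteration method

**The MSP iteration method:** Choose $\alpha_j\in\mathbb R$ and angles $\phi_j$ with $|\phi_j-\theta_0|<(\pi-H)/2$. For $j=1,\dots,n$, set
$$x^{(j)}=x^{(j-1)}+\alpha_je^{-i\phi_j}(\cos\phi_j\,W+\sin\phi_j\,T)^{-1}(b-Ax^{(j-1)}).\tag{5}$$

Modulo $2\pi$, the restriction on $\phi_j$ says exactly that the inverted matrix is positive definite. We call such parameters admissible.

**Remark 2.1.** One TSP iteration is the case $n=2$, $\alpha_1=\alpha_2=\alpha$, $\cot\phi_1=\omega$, $\tan\phi_2=\delta$. The SCSP, TSCSP, DSS and TTSCSP methods have $\alpha_j=1$. The PFPAE method has a single angle.

The eigenvectors of $W^{-1}T$ can be chosen orthonormal for the norm $\|x\|_W=(x^*Wx)^{1/2}$. A step with parameters $(\alpha,\phi)$ multiplies the error component of the eigenvalue $\tan\theta$ by $1-\alpha-i\alpha\tan(\theta-\phi)$. Put
$$z=e^{2i(\theta-\theta_0)},\quad y=2(\phi-\theta_0),\quad \zeta=e^{iy},\quad \beta=2\alpha-1,\quad g_{\beta,\zeta}(z)=\frac{z-\beta\zeta}{z+\zeta}.$$
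Then $z$ lies on the arc $\Gamma=\{e^{i\xi}:|\xi|\le H\}$, and admissibility means $|y|<\pi-H$. The squared modulus of the multiplier is
$$|g_{\beta,\zeta}(z)|^2=(1-\alpha)^2+\alpha^2|g_{1,\zeta}(z)|^2,\qquad |g_{1,\zeta}(z)|=|\tan(\theta-\phi)|.\tag{6}$$
Write $\|r\|=\max_\Gamma|r|$. The optimal worst-case error factor in the $W$-norm is
$$\rho_n(H)=\inf\|r\|,\qquad r=\prod_{j=1}^ng_{\beta_j,\zeta_j},\tag{7}$$
where the infimum is over admissible parameters. Since $\rho_{n+n'}\le\rho_n\rho_{n'}$, the limit $R(H)$ exists and equals $\inf_n\rho_n(H)^{2/n}$.

On the unit circle $|g_{\beta,\zeta}|=|\beta|\,|g_{1/\beta,\zeta}|$, so in lower bounds we may assume $|\beta|\le1$. The parameters then lie in the compact set
$$\mathcal P=\{(\beta,e^{iy}):|\beta|\le1,\ |y|\le\pi-H\}.$$
We shall also use
$$\min_{\alpha\in\mathbb R}\,[(1-\alpha)^2+\alpha^2c]=\frac{c}{1+c}\qquad(c\ge0).\tag{8}$$

**Theorem 2.1.** *Let $0<H<\pi$.*

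*(1) If all $\phi_j$ are required to be equal, the infimum in (7) is $\sin^n(H/2)$.*

*(2) If $H\ge\pi/2$, then $\rho_n(H)=\sin^n(H/2)$.*

*(3) If $H<\pi/2$, then $R(H)<\sin^2(H/2)$.*

**Proof.** Let $g_0$ be the factor with the PFPAE parameters $\phi=\theta_0$, $\alpha=\cos^2(H/2)$ of [8]. By (6), $|g_0|\le\sin(H/2)$ on $\Gamma$, with equality only at the endpoints. For any admissible $\phi$, one endpoint has $|\tan(\theta-\phi)|\ge\tan(H/2)$. With (8), this proves the first assertion.

If $\cos H\le0$, then
$$|g_{1,\zeta}(e^{iH})g_{1,\zeta}(e^{-iH})|=\frac{\cos y-\cos H}{\cos y+\cos H}\ge\tan^2\frac H2 .$$
By (6), the Cauchy–Schwarz inequality and (8), every factor satisfies $|g_{\beta,\zeta}(e^{iH})g_{\beta,\zeta}(e^{-iH})|\ge\sin^2(H/2)$. This proves the second assertion.

If $H<\pi/2$, the values $y=\pm H$ are admissible. The continuous functions
$$|g_0/\sin(H/2)|^n\,|g_{1,e^{iH}}\,g_{1,e^{-iH}}|$$
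decrease to zero at every point of $\Gamma$, and hence uniformly by Dini's theorem. Thus $\rho_{n+2}(H)<\sin^{n+2}(H/2)$ for large $n$. ■

## 3. Convergence analysis of the MSP iteration method

From now on $H<\pi/2$. We parameterize $\Gamma$ by means of
$$Z(t)=\operatorname{dn}u+ik\operatorname{sn}u,\qquad p(t)=\nu\operatorname{cn}u,\qquad u=K(2t/\pi-1).\tag{9}$$
We recall some standard facts about the Jacobi functions [11]. The function $Z$ is even and elliptic of order two, with periods $2\pi$ and $2iL$ and poles at $\pm(\pi-iL)/2$. It satisfies
$$Z(t+\pi+iL)=-Z(t),\qquad Z(\bar t)=1/\overline{Z(t)},\qquad Z'=2ipZ.\tag{10}$$
It maps the rectangle $\Pi=\{0<\operatorname{Re}t<\pi,\ 0<\operatorname{Im}t<L\}$ conformally onto $\mathbb D$, taking the lower side to $\Gamma$ and the upper side to $-\Gamma$. Near the real axis it is an injective analytic function of $\cos t$.

Every $w\in\mathbb C$ can be written as $Z(\tau+i\sigma)$ with $\tau$ real and a unique height $\sigma=\sigma(w)\in[0,L]$. The height is continuous and vanishes exactly on $\Gamma$. The function $p$ is odd, and on $[0,\pi]$ it satisfies $0\le p\le p(\pi/2)=\nu$.

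**Lemma 3.1.** *For real $s$ and $0\le\sigma\le L$, we have the Fourier expansion in $\tau$*
$$\log|g_{1,Z(s)}(Z(\tau+i\sigma))|=\sigma-\frac L2-2\sum_{l\ge1}\frac{d_l(\sigma)}{l}\cos l\tau\cos ls,\tag{11}$$
*where*
$$d_l(\sigma)=\frac{e^{-l\sigma}-(-1)^le^{-l(L-\sigma)}}{1+(-q)^l}.$$

**Proof.** Denote the left side by $F(t)$, with $t=\tau+i\sigma$. It is harmonic for $0<\sigma<L$. By (10), it is even in $\tau$ and in $\sigma$, and it changes sign under $(\tau,\sigma)\mapsto(\tau+\pi,L-\sigma)$. Hence its coefficient of $\cos l\tau$ is a multiple of $\sigma-L/2$ for $l=0$, and of $d_l(\sigma)$ for $l\ge1$.

For $\sigma\ge0$,
$$\log|2(\cos t-\cos s)|=\sigma-2\sum_{l\ge1}\frac{e^{-l\sigma}}{l}\cos l\tau\cos ls.\tag{12}$$
The difference $F(t)-\log|2(\cos t-\cos s)|$ is smooth near the real axis and even in $\sigma$. Its $\sigma$-derivative therefore vanishes on the axis. Since $d_l'(0)=-l$, this determines the multiples. ■

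We abbreviate $d_l=d_l(0)=(1-(-q)^l)/(1+(-q)^l)>0$.

Let $m$ be the image under $Z$ of the probability measure $dt/\pi$ on $[0,\pi]$. By (9) and (10),
$$dm(e^{i\xi})=D(\xi)\frac{d\xi}{2\pi},\qquad D(\xi)=\frac{\pi}{K\sqrt{k^2-\sin^2\xi}}\qquad(|\xi|<H).\tag{13}$$
The potential $V(w)=\int\log|z-w|\,dm(z)$ is continuous on $\mathbb C$, because $|D|^{3/2}$ is integrable. Averaging (11) over $s$ gives
$$V(w)-V(-w)=\sigma(w)-L/2.\tag{14}$$
Define
$$\Delta(\beta,\zeta)=\int\log|g_{\beta,\zeta}|\,dm+\frac L2=V(\beta\zeta)-V(-\zeta)+\frac L2 .$$
Every $r$ in (7) then satisfies
$$\log\frac{\|r\|}{q^{n/2}}\ge\sum_{j=1}^n\Delta(\beta_j,\zeta_j).\tag{15}$$

The upper bound in the next theorem is Zolotarev's, transferred to $\Gamma$. We include a short proof.

**Theorem 3.1.** *For $0<H<\pi/2$ and every $n\ge1$,*
$$\Big(\frac q{1+q}\Big)^{n/2}\le\rho_n(H)<2q^{n/2}.$$
*The upper bound holds with the parameters*
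$$\alpha_j=1,\qquad\phi_j=\theta_0+\tfrac12\arg Z(\tau_j),\qquad\tau_j=(j-\tfrac12)\pi/n.\tag{16}$$

**Proof.** By (14), $\int\log|g_{1,\zeta}|^2dm\ge\log q$. The function $v\mapsto\log((1-\alpha)^2+\alpha^2e^v)$ is convex and nondecreasing. Hence (6), Jensen's inequality and (8) give
$$\int\log|g_{\beta,\zeta}|^2dm\ge\log\frac q{1+q}.\tag{17}$$
Summing over the factors proves the lower bound.

For (16), note that $\sum_j\cos l\tau_j$ equals $(-1)^{l/(2n)}n$ if $2n$ divides $l$, and is zero otherwise. Thus (11) gives
$$\log|r(Z(\tau))|=-\frac{nL}2+\log|2\cos n\tau|+2\sum_{l\ge1}\frac{(-1)^lq^{2nl}}{l(1+q^{2nl})}\cos2nl\tau .$$
This function is even and has period $2\tau_1$.

The function $i^{-n}r$ is real on the unit circle. By Rolle's theorem, $r$ has a critical point between consecutive zeros on $\Gamma$ and between consecutive poles on $-\Gamma$. These are all of its $2n-2$ critical points. So $|r(Z(\tau))|$ is monotone on $[0,\tau_1]$ and is largest at $\tau=0$. There the series alternates with decreasing terms and has a negative sum. ■

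To obtain the sharp rate we must show that moving a zero away from $\Gamma$ does not decrease $V$.

**Lemma 3.2.** *If $\nu\le1$ and $\zeta\in\Gamma$, then $V(\beta\zeta)$ is strictly decreasing in $\beta\in[0,1]$.*

**Proof.** Let $U(w)=\int\operatorname{Re}\frac{z+w}{z-w}\,dm(z)$, the Poisson integral of $D$. Differentiation gives
$$\beta\,\partial_\beta V(\beta\zeta)=\tfrac12(1-U(\beta\zeta)).$$
It suffices to show $U>1$ on the sector $\{\beta\zeta:0<\beta<1,\ \zeta\in\Gamma\}$.

First let $w=\beta e^{iH}$ and $J=(w+1/w)/2$. Pairing $\xi$ with $-\xi$, we find
$$U(w)-1=\frac1{2\pi}\int_0^H\Psi D\,d\xi,$$
where
$$\Psi(\xi)=\operatorname{Re}\Big(\frac{e^{i\xi}+w}{e^{i\xi}-w}+\frac{e^{-i\xi}+w}{e^{-i\xi}-w}\Big)-2=2\operatorname{Re}\frac{\cos\xi-w}{J-\cos\xi}.$$
The sign of $\Psi(\xi)$ is that of the concave quadratic $N(c)=\operatorname{Re}[(c-w)(\bar J-c)]$ at $c=\cos\xi$. Moreover,
$$N(\cos H)=\frac{(1-\beta)^3}{2\beta}\cos^2H+\frac{1-\beta^2}2\sin^2H>0 .$$
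So there is $\xi_0\in[0,H)$ with $\Psi\le0$ on $(0,\xi_0)$ and $\Psi\ge0$ on $(\xi_0,H)$. Since $D$ increases on $[0,H)$,
$$\int_0^H\Psi D\,d\xi\ge D(\xi_0)\int_0^H\Psi\,d\xi .$$
The Fourier series of the Poisson kernel gives
$$\int_0^H\Psi\,d\xi=2\sum_{l\ge1}\frac{\beta^l\sin2lH}{l}=2\arctan\frac{\beta\sin2H}{1-\beta\cos2H}>0 .$$
Thus $U>1$ on this radius, and by symmetry on the other bounding radius.

At the vertex $U(0)=1$. On the open arc, $U$ has boundary values $D\ge1/\nu\ge1$. Since $U\ge0$, the two remaining corners may be ignored by the extended minimum principle [16]. Hence $U\ge1$ in the sector, and the inequality is strict inside because $U$ is not constant. ■

**Lemma 3.3.** *If $\nu\le1$, then $\Delta\ge0$ on $\mathcal P$, with equality exactly when $\beta=1$ and $\zeta\in\Gamma$.*

**Proof.** We distinguish two cases.

(i) Let $\zeta\in\Gamma$. By (14), $\Delta(\beta,\zeta)=V(\beta\zeta)-V(\zeta)$, so Lemma 3.2 settles $\beta\ge0$. If $z$ and $w$ have positive real parts, then $|z+\bar w|>|z-w|$. Since $m$ is invariant under conjugation, this gives $V(\beta\zeta)>V(|\beta|\zeta)$ for $\beta<0$.

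(ii) Let $H<|y|\le\pi-H$, and put $v(\xi)=V(e^{i\xi})$. The function $\log(2\sin(\xi/2))$ is strictly concave on $(0,2\pi)$, so $v$ is strictly concave on $(H,2\pi-H)$. It is also symmetric about $\pi$, and therefore strictly increasing on $[H,\pi]$. For $|\xi|\le H$, (14) yields
$$v(\xi)=v(\pi-|\xi|)-L/2\ge v(\pi-H)-L/2 .$$
As $V$ is harmonic off $\Gamma$ and tends to $+\infty$ at infinity, this lower bound holds for $V$ everywhere. Consequently
$$\Delta(\beta,\zeta)\ge v(\pi-H)-v(\pi-|y|)>0.\qquad ■$$

**Theorem 3.2.** *If $0<H\le H_*$, then for every $n\ge1$,*
$$q^{n/2}\le\rho_n(H)<2q^{n/2}.$$
*In particular $R(H)=q$, and the unrelaxed parameters (16) achieve this rate as $n\to\infty$.*

**Proof.** Combine (15), Lemma 3.3 and Theorem 3.1. ■

In (7) the parameters are chosen before the spectrum. The next example shows that, for large systems, knowing the whole spectrum and the right-hand side does not help. It therefore covers adaptive and randomized rules for the parameters in (5).

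**Theorem 3.3.** *Let $0<H<\pi/2$, $n\ge1$ and $0<\varepsilon<1$. Put $c=q$ if $H\le H_*$, and $c=q/(1+q)$ otherwise. For $l=0,\dots,M$ let $\vartheta_l=\theta_0+\frac12\arg Z(l\pi/M)$, and take*
$$W=\operatorname{diag}(\cos\vartheta_l),\quad T=\operatorname{diag}(\sin\vartheta_l),\quad b=(1,\dots,1)^T,\quad x^{(0)}=0 .$$
*If $M$ is large enough, every admissible choice of parameters gives*
$$\|b-Ax^{(n)}\|_2\ge(1-\varepsilon)c^{n/2}\|b\|_2 .$$

**Proof.** The squared relative residual is the average of $|r|^2$ over the points $Z(l\pi/M)$. We may assume that the parameters lie in $\mathcal P$. For $\gamma>0$ put
$$F_\gamma(z)=\prod_j\frac{|z-\beta_j\zeta_j|^2}{|z+\zeta_j|^2+\gamma}\le|r(z)|^2 .$$
By Dini's theorem, $\int\log(|z+\zeta|^2+\gamma)\,dm$ tends to $2V(-\zeta)$ uniformly on $|\zeta|=1$ as $\gamma\to0$. By Jensen's inequality and Lemma 3.3 or (17), we can thus fix $\gamma$ so that $\int F_\gamma\,dm\ge(1-\varepsilon)c^n$ for all parameters.

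For this $\gamma$, the functions $F_\gamma\circ Z$ are uniformly bounded and uniformly Lipschitz on $[0,\pi]$. Their discrete averages therefore converge to $\int F_\gamma\,dm$ uniformly in the parameters, and exceed $(1-\varepsilon)^2c^n$ for large $M$. ■

## 4. The threshold and the asymptotically optimal parameters

We now construct relaxed iterations. One construction gives both the sharpness of $H_*$ and the best constant.

**Theorem 4.1.** *Let $0<H<\pi/2$, and let $s:\mathbb R\to\mathbb R$ be odd, $2\pi$-periodic and real-analytic. Then*
$$\limsup_{n\to\infty}\log\frac{\rho_n(H)}{q^{n/2}}\le I(s):=\frac1\pi\int_0^\pi\big[\log(2\cosh s(t))-p(t)s(t)\big]\,dt .$$

**Proof.** *Step 1: the parameters.* We use polynomials of Bernstein–Szegő type [17] with complex coefficients. Let $P$ be a polynomial with $P(0)=1$ and no zeros in $\overline{\mathbb D}$. Write $\log P(v)=\sum_{l\ge1}c_lv^l$ and $a_l=\operatorname{Re}c_l$. The function $S(t)=\sum c_l\sin lt$ is analytic in a strip around $\mathbb R$. For real $t$, write $S(t)=a(t)+i\tilde s(t)$ with $a,\tilde s$ real.

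For $n>\deg P$, the function
$$Y_n(t)=e^{-int}P(e^{it})+e^{int}P(e^{-it})=2\exp\Big(\sum c_l\cos lt\Big)\cos(nt-S(t))$$
is a polynomial of degree $n$ in $\cos t$, with leading coefficient $2^n$.

For large $n$ and each $j\in\mathbb Z$, the map $t\mapsto\tau_j+S(t)/n$ is a contraction of a fixed closed strip. Its fixed point
$$t_j=\tau_j+S(\tau_j)/n+O(n^{-2})$$
is a zero of $Y_n$. The $t_j$ are distinct, and uniqueness gives $t_{1-j}=-t_j$ and $t_{j+2n}=t_j+2\pi$. Hence $\cos t_1,\dots,\cos t_n$ are distinct, and
$$Y_n(t)=\prod_{j=1}^n2(\cos t-\cos t_j).$$
We take $\beta_j=|Z(t_j)|$ and $\zeta_j=Z(t_j)/|Z(t_j)|$. These parameters are admissible for large $n$, since $|y_j|\le H+O(1/n)$.

*Step 2: the error.* For real $\tau$ and $t$ near $\mathbb R$, the function
$$\Lambda(\tau,t)=\log\frac{|Z(\tau)-Z(t)|}{2|\cos\tau-\cos t|}-\log\Big|Z(\tau)+\frac{Z(t)}{|Z(t)|}\Big|$$
is smooth, and
$$\log|r(Z(\tau))|=\log|Y_n(\tau)|+\sum_j\Lambda(\tau,t_j).$$
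By (10), $\Lambda(\tau,t)-\Lambda(\tau,\bar t)=\log|Z(t)|$. So on the real axis the derivative of $\Lambda$ with respect to $\operatorname{Im}t$ is $-p(t)$. For real $t$, (11) and (12) give
$$\Lambda(\tau,t)=-\frac L2-2\sum_{l\ge1}\frac{d_l-1}l\cos l\tau\cos lt .$$
Taylor expansion at $\tau_j$ and the midpoint rule now yield, uniformly in $\tau$,
$$\begin{aligned}\sum_j\Lambda(\tau,t_j)&=\frac n\pi\int_0^\pi\Lambda\,dt+\frac1\pi\int_0^\pi(a\,\partial_t\Lambda-p\tilde s)\,dt+O(1/n)\\&=-\frac{nL}2+\sum_l(d_l-1)a_l\cos l\tau-\frac1\pi\int_0^\pi p\tilde s\,dt+O(1/n).\end{aligned}$$
Since $|\cos(n\tau-S(\tau))|\le\cosh\tilde s(\tau)$, we obtain
$$\log\frac{|r(Z(\tau))|}{q^{n/2}}\le\sum_ld_la_l\cos l\tau+\log(2\cosh\tilde s(\tau))-\frac1\pi\int_0^\pi p\tilde s\,dt+O(1/n).\tag{18}$$

*Step 3: the choice of $P$.* Write $s=\sum_{l\ge1}s_l\sin lt$ and $\log(2\cosh s)=f_0+\sum_{l\ge1}f_l\cos lt$. Both coefficient sequences decay geometrically, and $d_l\to1$. Therefore
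$$\exp\sum_{l\ge1}(-f_l/d_l+is_l)v^l$$
is analytic and has no zeros in a disc of radius greater than one.

Take for $P$ a Taylor polynomial of this function of high degree. As the degree grows, $(c_l)$ tends to $(-f_l/d_l+is_l)$ in $\ell^1$, by Cauchy's estimates. The sum of the first three terms on the right of (18) then tends uniformly to $f_0-\frac1\pi\int_0^\pi ps\,dt=I(s)$. Let first $n$, and then the degree, tend to infinity. ■

**Theorem 4.2.** *If $H_*<H<\pi/2$, then*
$$\frac q{1+q}\le R(H)<\min\{q,\ \sin^2(H/2)\}.$$

**Proof.** By Theorems 2.1 and 3.1, only $R(H)<q$ remains. Since $p(\pi/2)=\nu>1$, a sufficiently large odd integer $l$ satisfies $\int_0^\pi(1-p)\sin^lt\,dt<0$. For $s=M\sin^lt$ with $M>0$,
$$I(s)\le\log2+\frac M\pi\int_0^\pi(1-p)\sin^lt\,dt,$$
which is negative for large $M$. Theorem 4.1 gives an $n$ with $\rho_n(H)<q^{n/2}$, and $R(H)\le\rho_n(H)^{2/n}$. ■

Below the threshold, the construction is asymptotically optimal. To prove this, we adapt the proof of the classical inequality for a polynomial and its reciprocal polynomial [18].

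Let $G$ be the Green function of the simply connected domain $\Omega=\widehat{\mathbb C}\setminus\Gamma$. Given $r$ as in (7), let $B$ be a product of $n$ conformal maps $\Omega\to\mathbb D$, the $j$th vanishing at $-\zeta_j$. Then
$$|B(z)|=\exp\Big(-\sum_jG(z,-\zeta_j)\Big)=|B(1/\bar z)|.$$

**Lemma 4.1.** *The function $f=rB$ satisfies*
$$|f(z)|+|f(1/\bar z)|\le\|r\|\,(1+|B(z)|^2)\qquad(z\in\Omega).$$

**Proof.** Put $r^*(z)=\overline{r(1/\bar z)}$. Both $rB$ and $r^*B$ are analytic in $\Omega$, and $|rB|\le\|r\|$ by the maximum principle. For $|c|>\|r\|$, the quotient
$$\frac{r^*B-\bar cB^2}{rB-c}$$
is analytic in $\Omega$. Its modulus tends to $1$ at $\Gamma$, because there $|B|\to1$ and $r^*=\bar r$. Hence its modulus is at most $1$.

At a given point, choose $c$ with the argument of $rB$. Then $|r^*B|-|c||B|^2\le|c|-|rB|$. Let $|c|$ decrease to $\|r\|$. ■

For $0\le p<1$, define the entropy
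$$h(p)=\min_{s\in\mathbb R}[\log(2\cosh s)-ps]=-\frac{1+p}2\log\frac{1+p}2-\frac{1-p}2\log\frac{1-p}2 .$$
The minimum is attained at $s=\operatorname{artanh}p$.

**Theorem 4.3.** *If $0<H<H_*$, then*
$$\lim_{n\to\infty}\frac{\rho_n(H)}{q^{n/2}}=C(H):=\exp\Big(\frac1K\int_0^Kh(\nu\operatorname{cn}u)\,du\Big).$$

**Proof.** We have $\log C(H)=\frac1\pi\int_0^\pi h(p(t))\,dt$. Theorem 4.1 with $s=\operatorname{artanh}p$ gives the upper bound. In the proof of the lower bound, $c$ denotes positive constants that depend only on $H$.

*Step 1: the zeros stay near $\Gamma$.* For $(\beta,\zeta)\in\mathcal P$, write $\beta\zeta=Z(\eta+i\sigma)$ with $\eta+i\sigma\in\overline\Pi$. We claim that
$$\Delta(\beta,\zeta)\ge\sigma(1-p(\eta))-c\sigma^2,\qquad\sigma\le c\,\Delta(\beta,\zeta).\tag{19}$$
Suppose first that $\sigma$ is small, so that $|\beta|$ is close to $1$. If $\beta>0$, then $|z+\beta\zeta|^2\ge\beta|z+\zeta|^2$ on $\Gamma$. By (14) and (10),
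$$\Delta=\sigma+V(-\beta\zeta)-V(-\zeta)\ge\sigma+\tfrac12\log\beta=\sigma(1-p(\eta))+O(\sigma^2).$$
If $\beta<0$, then $\beta\zeta$ is close to $-\zeta$, and $\Delta$ is close to $L/2$. Since $p\le\nu<1$, both inequalities in (19) hold for $\sigma\le\sigma_*$, for some $\sigma_*>0$. On the compact set where $\sigma\ge\sigma_*$, Lemma 3.3 shows that $\Delta$ has a positive minimum. Enlarging $c$ proves (19).

For each $n$, choose $r$ with parameters in $\mathcal P$ such that
$$\|r\|\le\min\{(1+1/n)\rho_n(H),\ 2q^{n/2}\}.$$
Write $w_j=\beta_j\zeta_j=Z(\eta_j+i\sigma_j)$ and $\Delta_j=\Delta(\beta_j,\zeta_j)$. By (15) and (19),
$$\sum_j\Delta_j\le\log2,\qquad\sum_j\sigma_j\le c.\tag{20}$$

*Step 2: the two sides of $\Gamma$.* Fix $0<\varepsilon<\min\{1,L/2\}$ and put $z_\tau=Z(\tau+i\varepsilon)$. Then $1/\bar z_\tau=z_{-\tau}$.

By Lemma 3.3, $\Delta$ has a positive minimum on the part of $\mathcal P$ where $|y|\ge\pi/2$. By (20), all but boundedly many of the points $-\zeta_j$ therefore lie on the closed left half of the unit circle. This is a compact subset of $\Omega$, so $B(z_\tau)\to0$ uniformly as $n\to\infty$.

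For $X,Y>0$, the definition of $h$ gives
$$\log(X+Y)\ge h(p)+\tfrac12\log(XY)+\tfrac p2\log(Y/X).$$
Take $X=|f(z_\tau)|$, $Y=|f(z_{-\tau})|$ and $p=p(\tau)$, with $0<\tau<\pi$. From the form of $r$,
$$\log\frac YX=\sum_j\log\Big|\frac{1-\bar w_jz_\tau}{z_\tau-w_j}\Big|=\sum_jG_{\mathbb D}(z_\tau,w_j),$$
where $G_{\mathbb D}$ is the Green function of the disc. Averaging over $\tau$ and applying Lemma 4.1, we get
$$\log\|r\|+o(1)\ge\log C(H)+\frac1{2\pi}\int_{-\pi}^\pi\log|f(z_\tau)|\,d\tau+\sum_jQ_j,\tag{21}$$
where
$$Q_j=\frac1{2\pi}\int_0^\pi p(\tau)G_{\mathbb D}(z_\tau,w_j)\,d\tau .$$

*Step 3: the mean in (21).* By Jensen's formula, the mean of $\log|Z-w|$ along the line $\operatorname{Im}t=\sigma$ is a piecewise linear function of $\sigma\in(-L/2,L/2)$. It is even, and its slope increases by one at each zero of $Z-w$ in a period. These zeros have heights $\pm\sigma(w)$. Hence
$$\frac1{2\pi}\int_{-\pi}^\pi\log|z_\tau-w|\,d\tau=V(w)+\varepsilon-\min\{\varepsilon,\sigma(w)\}.\tag{22}$$
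For $w\in\mathbb C\setminus\Gamma$ we also have
$$\frac1{2\pi}\int_{-\pi}^\pi\big[\log|z_\tau-w|+G(z_\tau,w)\big]d\tau=V(w)+\varepsilon.\tag{23}$$
Indeed, the difference of the two sides is bounded and harmonic in $w$, and by (22) it tends to zero at $\Gamma$. Using (22) at $w_j$ and (23) at $-\zeta_j$, we find
$$\frac1{2\pi}\int_{-\pi}^\pi\log|f(z_\tau)|\,d\tau=-\frac{nL}2+\sum_j(\Delta_j-e_j),\qquad e_j=\min\{\varepsilon,\sigma_j\}.\tag{24}$$

*Step 4: the terms $Q_j$.* Write $p=\sum p_l\sin lt$ and $e_j'=\max\{\varepsilon,\sigma_j\}$. Under $Z$, the function $G_{\mathbb D}$ becomes the Green function of the rectangle $\Pi$. Separation of variables gives
$$Q_j=\sum_{l\ge1}p_l\gamma_{lj}\sin l\eta_j,\qquad\gamma_{lj}=\frac{\sinh(le_j)\sinh(l(L-e_j'))}{l\sinh lL}.$$
The quotient $\sinh(l(L-e_j'))/\sinh lL$ is nonnegative and at most $e^{-le_j'}$. By convexity, it is at least $1-le_j'\coth L$. Since $e_je_j'=\varepsilon\sigma_j$, it follows that
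$$e_j-l\varepsilon\sigma_j\coth L\le\gamma_{lj}\le e_j .$$
As $\sum l|p_l|<\infty$, we obtain
$$\Delta_j-e_j+Q_j\ge\Delta_j-e_j(1-p(\eta_j))-c\varepsilon\sigma_j .$$
The right side is at least $-c\sqrt\varepsilon\,\sigma_j$. For $\sigma_j\le\sqrt\varepsilon$ this follows from (19). For $\sigma_j>\sqrt\varepsilon$ it follows from $\Delta_j\ge0$ and $e_j\le\varepsilon\le\sqrt\varepsilon\,\sigma_j$.

Combining this with (20), (21) and (24) gives
$$\liminf_{n\to\infty}\log\frac{\rho_n(H)}{q^{n/2}}\ge\log C(H)-c\sqrt\varepsilon .$$
Letting $\varepsilon\to0$ completes the proof. ■

**Remark 4.1.** In the construction, $\alpha_j=1-p(\tau_j)\tilde s(\tau_j)/n+O(n^{-2})$, with $\tilde s$ arbitrarily close to $\operatorname{artanh}p$. Below the threshold, slight under-relaxation thus gives a bounded gain over the whole cycle. The profile $\operatorname{artanh}p$ becomes infinite at the middle of the arc exactly when $\nu$ reaches $1$.

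## 5. Comparison of the MSP iteration method with some known ones

The quasi-optimal TSP parameters of [1, Theorem 3.3] are $\omega^*=\cot\theta_0$, $\delta^*=\tan\theta_0$ and $\alpha^*=\cos^2(H/2)$. Both half-steps then coincide with the PFPAE step, and the convergence factor is $\sin^2(H/2)$. For positive semi-definite $T$, this gives the uniform bound $1/2$ of [1, Theorem 3.4].

**Theorem 5.1.** *For each $H<\pi/2$, some MSP cycle has a smaller worst-case factor per two solves than quasi-optimal TSP. Nevertheless,*
$$\sup_{0<H<\pi/2}R(H)=\lim_{H\uparrow\pi/2}R(H)=\frac12 .$$

**Proof.** By Theorems 2.1 and 3.1, $q/(1+q)\le R(H)<\sin^2(H/2)<1/2$. As $H\uparrow\pi/2$, we have $q\to1$. ■

Next we compare with the best unrelaxed cycles, which extend the TTSCSP method to $n$ steps. If all $\alpha_j=1$, then $r(-z)=1/r(z)$, so $\|r\|^2=\max_\Gamma|r|/\min_{-\Gamma}|r|$. The complement of $\Gamma\cup(-\Gamma)$ is conformally equivalent to the annulus $q<|v|<1$. By Möbius invariance and [12, Corollary 3.2], this ratio is at least $4q^n/(1+q^{2n})^4$ for every rational function of degree $n$. With Theorem 3.1, the best unrelaxed error factor is therefore $(2+o(1))q^{n/2}$.

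For $H<H_*$, relaxation replaces the constant $2$ by $C(H)$. Let $E$ be the complete elliptic integral of the second kind. Then
$$\log2-h(p)=\sum_{l\ge1}\frac{p^{2l}}{2l(2l-1)}\le p^2\log2,\qquad\frac1\pi\int_0^\pi p^2dt=\frac{K(E-K\cos^2H)}{\pi^2}.$$
The last quantity increases with $H$ and is about $0.306$ at $H_*$. Hence $1.6<C(H)<2$. Below the threshold, all $n$ relaxation parameters together lower the optimal final error by less than $20\%$ as $n\to\infty$.

Table 1 lists values of the formulas. Its last column is the classical factor for Chebyshev acceleration of the SCSP step with $\phi=\theta_0$, whose preconditioned spectrum lies in $1+i[-\tan(H/2),\tan(H/2)]$; see [19]. That method needs complex step lengths or a three-term recurrence, so it is not of the form (5).

**Table 1.** Worst-case convergence factors per two solves.

| $H$ | $\nu$ | Quasi-optimal TSP, $\sin^2(H/2)$ | Optimal MSP, $R(H)=q$ | Chebyshev, $\tan^2(H/4)$ |
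|---|---|---|---|---|
| $30^\circ$ | 0.268 | 0.0670 | 0.0180 | 0.0173 |
| $45^\circ$ | 0.417 | 0.1464 | 0.0432 | 0.0396 |
| $60^\circ$ | 0.594 | 0.2500 | 0.0858 | 0.0718 |
| $75^\circ$ | 0.851 | 0.3706 | 0.1630 | 0.1152 |
| $80^\circ$ | 0.989 | 0.4132 | 0.2066 | 0.1325 |

The condition $H<H_*$ holds whenever $0\le\mu_{\min}<\mu_{\max}\le5.8$. On their finest grids, Examples 6.1 and 6.2 of [1] have $H\approx71.6^\circ$ and $H\approx73.3^\circ$, so both lie below the threshold. These comparisons count solves only. With a direct inner solver, each distinct angle also needs its own factorization.

## 6. Concluding remarks

For the methods (5), we have determined when the two devices of the TSP method improve the optimal worst-case asymptotic rate. Alternation alone is optimal for $H\le H_*$, relaxation alone is optimal for $H\ge\pi/2$, and their combination is strictly better than both in between. For $H<H_*$, the optimal error factor is $(C(H)+o(1))q^{n/2}$.

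We have not found the exact value of $R(H)$ for $H_*<H<\pi/2$, where Theorem 4.2 gives only bounds, nor the asymptotic constant at $H=H_*$. The lower bounds assume real relaxation parameters and exact inner solves, and they do not apply to Krylov acceleration.
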